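# Exact prediction with the prunings of a planar decision graph can take time exponential in the instance size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Takimoto and Warmuth simulate on-line algorithms that keep one weight per pruning of a planar decision graph with source and sink on the outer face. A trial takes time $O(n)$ on graphs with $n$ edges, and time linear in the instance size on series–parallel graphs. We determine how far the second bound extends, for deterministic exact simulation on a real RAM. If the instances have size at most $h$ and the initial weights are part of the input, the optimal time per trial after preprocessing is $\min\{2^h,\sqrt n\}$, up to a factor polynomial in $h$ and $\log n$. With uniform initial weights the time is still $\Omega(\min\{2^{h/2},n^{1/3}\})$, and it is $\Omega(n)$ when $h\ge\sqrt n$. The lower bounds use no complexity assumption. For the log-loss they hold for every deterministic algorithm that attains the loss bound of the weighted average algorithm.

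## 1. Introduction

A decision tree can have exponentially many prunings, yet a weighted average of all their predictions can be maintained in time proportional to the length of the path that the instance follows [9,15]. The size of the tree plays no role in this bound, so the method can be used with very large trees.

Takimoto and Warmuth [13] carried the method over to planar directed acyclic graphs (dags). For series–parallel dags their time per trial is again linear in the size of the instance. For other planar dags they run the forward–backward algorithm over all $n$ edges, however short the instance is. One might hope that a better data structure would reduce this to a polynomial in $\log n$ and the instance size.

In this paper we show that no deterministic data structure does so if it has to compute the predictions exactly. Our model is a real RAM with the floor function, arbitrary continuous operations, and unlimited memory and preprocessing. Suppose that every instance presented has size at most $h$. (The dag may also admit larger instances.) If the initial edge weights are part of the input, then simulating the weighted average algorithm or the exponentiated gradient algorithm requires amortized time

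$$\Omega\big(\min\{2^h,\sqrt n\}\big)$$

per trial. For $\log_2 n\le h\le\sqrt n$ the bound rises to $\Omega(h\sqrt n)$. If all initial weights are 1, we obtain $\Omega(\min\{2^{h/2},n^{1/3}\})$, and $\Omega(n)$ for $h\ge\sqrt n$. Thus the general time bound of [13] is optimal as a function of $n$, and their series–parallel bound fails on planar dags by an exponential margin.

We also give an algorithm that, after polynomial preprocessing, takes time $\min\{2^h,\sqrt n\}(h\log n)^{O(1)}$ per trial on every planar dag with source and sink on the outer face. So neither the base 2 nor the square root in the first lower bound can be improved.

The example is easiest to describe in the dual dag, where experts are paths and instances are prunings. We place a $k\times k$ grid between a binary tree leaving the source and a binary tree entering the sink. The grid encodes a matrix with $k^2$ free parameters. The trees put each row and each column of this matrix within reach of a pruning with only $\log_2k+1$ edges. The behavior of the algorithm on $2k$ such instances determines $(k-1)^2$ of the parameters, so it must read at least that many memory cells.

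Counting parameters in this way is an established technique [2,3]. The closest earlier result is that of Frandsen, Hansen and Miltersen [6], who prove an $\Omega(k)$ bound for the dynamic product of a $k\times k$ matrix and a vector. Encoding a matrix in a grid is classical in the theory of total positivity [5]. Abboud and Dahlgaard [1] use such encodings for conditional lower bounds on dynamic planar distances, and Curticapean and Wang [4] use them for a static lower bound on counting planar matchings. In those problems any weight can be set directly. In ours, a weight can be read or changed only through a whole pruning, whose size is the parameter of interest. Hossain, Wang and Yu [10] relate exponential weights in prediction markets to range queries, and obtain a logarithmic lower bound for intervals. Finally, the specialist algorithm of Freund et al. [8] runs in time linear in the instance on every dag. It makes different predictions and has a different loss bound, so our results do not apply to it.

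Section 2 fixes the learning problem and the machine. Section 3 develops the counting argument, and Section 4 constructs the hard dags. Section 5 extends the lower bounds to all algorithms that attain the loss bound. Section 6 gives the matching algorithm.

## 2. On-line prediction with a planar dag

Our dags have a source $\mathtt s$ and a sink $\mathtt t$, and every edge lies on an $\mathtt s$–$\mathtt t$ path. Parallel edges are allowed. A *pruning* is a set of edges that meets every $\mathtt s$–$\mathtt t$ path exactly once.

By a *planar* dag we mean one drawn in the plane with $\mathtt s$ and $\mathtt t$ on the outer face, as the dual construction of [13] requires. To form the dual $G^{\mathrm D}$ of $G$, split the outer face into a right part $\mathtt s'$ and a left part $\mathtt t'$. The faces are the vertices of $G^{\mathrm D}$, and each edge $e$ is crossed from right to left by a dual edge $e^*$.

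**Proposition 1** (Takimoto and Warmuth [13]). *The dual $G^{\mathrm D}$ is a planar dag with source $\mathtt s'$ and sink $\mathtt t'$. The map $e\mapsto e^*$ takes the prunings of $G$ bijectively to the $\mathtt s'$–$\mathtt t'$ paths of $G^{\mathrm D}$, and the $\mathtt s$–$\mathtt t$ paths of $G$ bijectively to the prunings of $G^{\mathrm D}$.*

Duality preserves the number of edges and the sizes of the instances. As in [13], we therefore work with the dual problem throughout. Each edge has a positive weight $v_e$, and the weight of a path is the product of its edge weights. Let $Z$ be the total weight of the $\mathtt s$–$\mathtt t$ paths, and let $p_e$ be the fraction of $Z$ carried by paths through $e$. A trial proceeds as follows.

1. Receive a pruning $R$ and an edge prediction $\xi(e)\in[0,1]$ for each $e\in R$. These predictions may vary between trials.
2. Output $\hat y=\sum_{e\in R}p_e\xi(e)$.
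3. Receive an outcome $y$.
4. Multiply $v_e$ by a factor $\mu_e$ for each $e\in R$.

The weighted average algorithm (WAA) for a loss $L$, and the exponentiated gradient algorithm (EG) for the square loss, use respectively

$$\mu_e=\exp\big(-L(y,\xi(e))/c_L\big)\qquad\text{and}\qquad \mu_e=\exp\big(-2\eta(\hat y-y)\xi(e)\big),\tag{1}$$

where $c_L,\eta>0$. We assume that $L(0,0)=0$ and that $L(0,\cdot)$ is finite, continuous and strictly increasing on $[0,1)$. The square loss and the log-loss both qualify. A *simulation* is a program that outputs exactly the same values $\hat y$.

**Definition 2.** A *real RAM* runs a finite deterministic program on cells that have integer addresses and hold real numbers. A step accesses a bounded number of cells. It may read an input, write an output, branch on a comparison, take a floor, copy a cell using indirect addressing, or apply a function that is continuous on its domain.

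The program may depend on the dag and may contain arbitrary real constants. It receives the edge predictions of a trial only when that trial begins. Steps taken before the first trial are not charged.

## 3. A lower bound on the number of cells read

We use Brouwer's theorem on invariance of domain. It states that a continuous injection from an open subset of $\mathbb R^m$ into $\mathbb R^m$ is an open map. Consequently, a nonempty open subset of $\mathbb R^m$ has no continuous injection into $\mathbb R^q$ for $q<m$.

We first remove branching. The *transcript* of a run lists the instructions executed, the results of all comparisons and floors, and the addresses used.

**Lemma 3.** *Fix the instances and outcomes of finitely many trials. Let the initial weights and edge predictions depend continuously on a point of a nonempty open set $D\subseteq\mathbb R^m$, and suppose that the program completes these trials for every such point. Then $D$ contains an open box on which the transcript is constant. On this box, the content of each cell at each step is continuous.*

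**Proof.** Consider the set of points whose transcript has a given prefix. By induction on the prefix, this set is locally closed and all cell contents are continuous on it. Indeed, a step either computes a continuous function of the contents, or restricts the set by a sign condition on a continuous function $g$ or by a condition $j\le g<j+1$.

There are countably many complete transcripts, and their sets cover $D$. By the Baire category theorem, the closure of one of them has interior. A locally closed set is open and dense in its closure, so this set has interior itself. □

All trials in our lower bounds are of one kind. A *probe* of an edge set $E_0$ is a trial in which the instance contains $E_0$, the outcome is 0, and $\xi(e)\in(0,1)$ for $e\in E_0$. All other edges of the instance predict 0. By (1), a probe changes only the weights of $E_0$.

**Lemma 4.** *Fix positive weights and a sequence of probes of disjoint edge sets. The map from the predictions of the probed edges to their factors $\mu_e$ is continuous, injective and open.*

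**Proof.** Continuity is clear. For WAA, $\mu_e$ determines $\xi(e)$. For EG we recover the predictions one probe at a time. The earlier factors determine the current values $p_e>0$. The current factors determine the products $\hat y\,\xi(e)$, hence $\hat y^2=\sum_e p_e\hat y\,\xi(e)$, and hence each $\xi(e)$. Openness follows from invariance of domain. □

Let $k\ge2$ and $b\le k$ be powers of two. A *$(k,b)$-frame* is a dag made of three parts.

- A complete binary tree with $k/b$ leaves is directed away from $\mathtt s$. Each leaf has $b$ outgoing edges. These are the *entry edges* $e_1,\dots,e_k$.
- A complete binary tree with $k/b$ leaves is directed toward $\mathtt t$. Each leaf has $b$ incoming edges. These are the *exit edges* $g_1,\dots,g_k$.
- A *core* receives the entry edges and emits the exit edges. It has a path from each entry edge to each exit edge.

Take the $b$ entry or exit edges at a leaf, together with the tree edges that branch off the path between that leaf and its root. This is a pruning of size

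$$b+\log_2(k/b).\tag{2}$$

A *round* consists of $2k/b$ probes that use these prunings. It first probes the entry edges, one leaf at a time, and then the exit edges.

Let $J$ be the $k\times k$ matrix in which $J_{ij}>0$ is the total weight of the $\mathtt s$–$\mathtt t$ paths through $e_i$ and $g_j$. A round only rescales the rows and columns of $J$. It therefore preserves the ratios

$$\frac{J_{ij}J_{11}}{J_{i1}J_{1j}}.\tag{3}$$

**Lemma 5.** *Suppose that two assignments of positive weights give the same outputs during a round, for all predictions of the probed edges in some open box. Then their matrices $J$ and $J'$ are proportional.*

**Proof.** Normalize both matrices to have sum 1, and compare the two runs at a point of the box. The output of a probe is a linear form in the current predictions, and its coefficients $p_e$ depend only on earlier predictions. Varying the current predictions shows that these coefficients agree in the two runs. The factors agree by (1).

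A probe of $E_0$ multiplies the total weight by $1+\sum_{e\in E_0}p_e(\mu_e-1)$, so the total weights agree throughout. Hence the weight of the paths through $g_j$, just before $g_j$ is probed, is the same in both runs. That is,

$$\sum_i\mu_{e_i}J_{ij}=\sum_i\mu_{e_i}J'_{ij}\qquad(1\le j\le k).$$

By Lemma 4 the vector $(\mu_{e_1},\dots,\mu_{e_k})$ ranges over a nonempty open set. Thus $J=J'$. □

**Lemma 6.** *Consider a $(k,b)$-frame. Let the initial weights, and the predictions in a fixed (possibly empty) sequence of preliminary probes, depend continuously on a point of $(0,1)^{k^2}$. Suppose that the resulting matrix $J$ determines this point. Then for every simulation and every $T$, there are inputs on which each of $T$ subsequent rounds reads at least $(k-1)^2$ cells.*

**Proof.** By invariance of domain, $J$ ranges over an open set and the point is a continuous function of $J$. Fix the first row and column of $J$ to be those of some matrix in this set. The remaining entries form a vector $x$ that ranges over a nonempty open subset of $\mathbb R^{(k-1)^2}$. The ratios (3) determine $x$.

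Apply Lemma 3 to $x$ together with the predictions of the probed edges in all $T$ rounds, and work inside the resulting box. Choose a round and fix the predictions of the earlier rounds. The chosen round reads a fixed set of $q$ cells. Let $\varphi(x)\in\mathbb R^q$ be their contents when it begins. The map $\varphi$ is continuous.

Suppose that $\varphi(x)=\varphi(x')$. For every choice of this round's predictions in the box, the two runs apply the same instructions to the same values, so their outputs agree. By Lemma 5 their current matrices are proportional. The earlier rounds preserved (3), and therefore $x=x'$. So $\varphi$ is injective, which gives $q\ge(k-1)^2$. □

For large $T$ the preliminary probes are negligible, and the average time per trial is $\Omega(bk)$.

## 4. Hard planar dags

We say that *time $\tau$ is required* for $n$ and $h$ if some planar dag with at most $n$ edges has the following property. For every simulation there are arbitrarily long input sequences, with all instances of size at most $h$, on which it averages at least $\tau$ steps per trial. We assume $n\ge64$ and $h\ge3$.

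Our first core is the $k\times k$ grid, with edges from $(i,j)$ to $(i,j+1)$ and to $(i+1,j)$. The edge $e_i$ enters $(i,1)$, and $g_j$ leaves $(k,j)$ downward. Drawing one tree to the left of the grid and the other below it shows that the frame is planar. It has at most $2k^2+4k\le4k^2$ edges.

Give the edge leaving $(i,j)$ downward the weight $z_{ij}>0$, and give all other edges weight 1. A path from $e_i$ to $g_j$ visits only vertices $(i',j')$ with $i'\ge i$ and $j'\le j$. Exactly one such path visits $(i,j)$. Hence

$$J_{ij}=z_{ij}\prod_{i'>i}z_{i'j}+\big(\text{a polynomial in the }z_{i'j'}\text{ with }j'-i'<j-i\big).\tag{4}$$

We can solve these equations in order of increasing $j-i$, so $J$ determines $z$.

**Theorem 7.** *If the initial weights are part of the input, then simulating WAA or EG on a real RAM requires time $\Omega(\min\{2^h,\sqrt n\})$. For $\log_2n\le h\le\sqrt n$ it requires time $\Omega(h\sqrt n)$.*

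**Proof.** By (4), Lemma 6 applies with the $z_{ij}\in(0,1)$ as initial weights and no preliminary probes. For the first bound, take $b=1$ and let $k$ be the largest power of two not exceeding $\min\{2^{h-1},\sqrt n/2\}$. For the second, let $k$ and $b$ be the largest powers of two not exceeding $\sqrt n/2$ and $h/2$, respectively. In both cases (2) is at most $h$. □

If all initial weights are 1, the parameters have to enter through the trials themselves. Short instances suffice for this when the grid is made taller.

**Theorem 8.** *If all initial weights are 1, then simulating WAA or EG on a real RAM requires time $\Omega(\min\{2^{h/2},n^{1/3}\})$. For $h\ge\sqrt n$ it requires time $\Omega(n)$.*

**Proof.** For the first bound take $b=1$. Use a grid with $k^2$ rows and $k$ columns, directed as before, with $g_j$ at the bottom of column $j$. Divide the rows into $k$ consecutive blocks of $k$ rows. The edge $e_i$ enters the root of a complete binary tree whose leaves are the first vertices of the rows in block $i$. This frame is planar and has at most $5k^3$ edges.

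Index each row by the number $x$ of rows below it. The tree edge entering row $x$, together with the edges branching off the route to it from $\mathtt s$, is a pruning of size $2\log_2k+1$. Probe these $k^2$ edges one at a time, and let $u_x$ be their resulting weights. Then

$$J_{ij}=\sum_{x\text{ in block }i}u_x\binom{x+j-1}{j-1}.$$

As functions of $x$, these binomial coefficients are polynomials of degrees $0,\dots,k-1$. Their values at $k$ distinct points form an invertible matrix. Thus $J$ determines $u$, which determines the $k^2$ predictions by Lemma 4. Apply Lemma 6, with $k$ the largest power of two not exceeding $\min\{2^{(h-1)/2},(n/5)^{1/3}\}$.

For the second bound use the square grid, with $b=k$ the largest power of two not exceeding $\sqrt n/4$. Assign level $i+j$ to $(i,j)$, level 0 to $\mathtt s$, and level $\infty$ to $\mathtt t$. For $2\le c\le2k$, the edges from levels at most $c$ to levels above $c$ form a pruning of size at most $4k\le h$. Use it to probe the downward edges leaving level $c$. These probes set each $z_{ij}$ once. By (4) and Lemma 4, $J$ determines their predictions, and Lemma 6 applies again. □

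## 5. Algorithms that attain the loss bound

So far we have required the program to imitate a particular algorithm. For the log-loss, given by $L(1,\hat y)=-\ln\hat y$ and $L(0,\hat y)=-\ln(1-\hat y)$, the loss bound alone forces this.

Let $\pi_P$ be the normalized initial weight of a path $P$. In each trial, $P$ predicts with its edge in the instance. Write $L_A(S)$ and $L_P(S)$ for the total losses of an algorithm $A$ and of $P$ on a sequence $S$. The guarantee in [13] for $A=\mathrm{WAA}$, with $c_L=1$, is

$$L_A(S)\le L_P(S)+\ln(1/\pi_P)\qquad\text{for every path }P.\tag{5}$$

The next lemma adapts Shtarkov's normalization argument [12].

**Lemma 9.** *A deterministic algorithm that satisfies* (5) *on all sequences with binary outcomes predicts as WAA does on every sequence of probes.*

**Proof.** Fix the instances and edge predictions of $m$ probes, but allow arbitrary outcomes $\mathbf y\in\{0,1\}^m$. Both $Q(\mathbf y)=\exp(-L_A)$ and $Q_P(\mathbf y)=\exp(-L_P)$ are probability distributions on these outcomes.

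Append one trial for each edge $e$. Its instance is a pruning containing $e$, obtained by cutting a topological order just after the tail of $e$. The edge $e$ predicts 1 and the other edges predict 0. Let $\mathbf c_P$ be the incidence vector of $P$. On the outcomes $\mathbf c_P$, the path $P$ has no further loss. These vectors are distinct, so (5) gives

$$Q(\mathbf y)\ \ge\ \sum_PQ(\mathbf y\mathbf c_P)\ \ge\ \sum_P\pi_PQ_P(\mathbf y).$$

Both ends sum to 1 over $\mathbf y$, so equality holds for every $\mathbf y$. The same is true for $m-1$ trials. In a probe every edge prediction is below 1, so $Q(0^{m-1})>0$. The last prediction is $1-Q(0^m)/Q(0^{m-1})$, which is therefore the weighted average used by WAA. □

Section 4 used only probes, so we have the following.

**Corollary 10.** *The bounds of Theorems 7 and 8 hold for every real RAM algorithm that guarantees* (5) *for the log-loss. In particular, those of Theorem 8 hold for every such algorithm whose loss never exceeds that of the best of the $N$ experts by more than $\ln N$.*

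## 6. A matching algorithm for short instances

Fix a planar dag $G$ with $n$ edges, and suppose that all instances have size at most $h$. We compress the parts of $G$ whose weights never change into matrices. We then arrange the computation so that only matrices with one small dimension have to be updated.

Call an edge *active* if it belongs to a pruning of size at most $h$. A *cluster* is a connected component, ignoring directions, of the graph left by deleting the active edges. Each active edge has an *exit port* attached to its tail and an *entry port* attached to its head. These two ports are *mates*. We also draw an edge $e_0$ from $\mathtt t$ to $\mathtt s$ through the outer face. It provides an exit port $\tau$ at $\mathtt t$ and an entry port $\sigma$ at $\mathtt s$.

For an entry port $i$ and an exit port $j$ of one cluster, let $M_{ij}$ be the total weight of the paths within that cluster from the vertex of $i$ to the vertex of $j$. An empty path has weight 1. These numbers never change.

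The *port graph* has an *inner arc* $i\to j$ of weight $M_{ij}$ for each such pair. For each active edge $e$ it also has an *outer arc* of weight $v_e$ from the exit port of $e$ to its mate. The total weight of its $\sigma$–$\tau$ paths is $Z$.

A path in the port graph never returns to a cluster it has left. To see this, suppose it leaves along $e\in R$, where $R$ is a pruning of size at most $h$. All paths from $\mathtt s$ to a given vertex contain the same number, 0 or 1, of edges of $R$. This number is constant on each cluster, never decreases along an edge, and increases along $e$. In particular, the port graph is acyclic.

Let $H$ be the subgraph of the planar dual of $G+e_0$ formed by the duals of the active edges and of $e_0$. By Proposition 1, $H-e_0^*$ is the union of the $\mathtt s'$–$\mathtt t'$ paths with at most $h$ edges. So $H$ has a spanning tree $\mathcal T$ of depth at most $h$. By planar duality, each face of $H$ is an open disc on the sphere and contains exactly one cluster. The ports of that cluster appear in cyclic order around the face. The edges of $H$ outside $\mathcal T$ give a spanning tree $\mathcal T^*$ on the clusters.

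The next lemma explains the base 2. Its proof uses the random coloring argument associated with Tuza's inequality for set pairs [14].

**Lemma 11.** *Every cluster has at most $2^{h-1}$ entry ports.*

**Proof.** The cluster of $\mathtt s$ lies before every pruning of size at most $h$, so its only entry port is $\sigma$. Consider another cluster. For each active edge $e$ entering it, choose an $\mathtt s'$–$\mathtt t'$ path through $e^*$ with at most $h$ edges.

Color $\mathtt s'$ red and $\mathtt t'$ blue, and color the other vertices of $H$ independently and uniformly. Let $\mathcal E_e$ be the event that the chosen path is red before $e^*$ and blue after it. Its probability is at least $2^{-(h-1)}$.

Suppose that $\mathcal E_e$ and $\mathcal E_f$ both occur, with $e\ne f$. The tails of $e^*$ and $f^*$ are then joined by an undirected red path, and their heads by an undirected blue path. Hence $H$ has a simple cycle that traverses $e^*$ forward and $f^*$ backward. The heads of $e$ and $f$ lie on opposite sides of this cycle. This is impossible, since they lie in one face of $H$. The events are therefore disjoint, and the bound follows. □

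Put $r=\min\{2^{h-1},\,2\lfloor\sqrt{n+1}\rfloor\}$. An *interval* is a set of cyclically consecutive ports of a cluster.

**Lemma 12.** *Let $Y$ be a set of at least two ports of a cluster. There is an interval $I$ such that $Y\cap I$ and $Y\setminus I$ each have at least $\max\{1,\lfloor|Y|/4\rfloor\}$ ports. Moreover, there are vectors $\alpha(i),\beta(j)\in\mathbb R^r$, for the entry ports $i$ and exit ports $j$ of $Y$, such that*

$$\alpha(i)\cdot\beta(j)=\begin{cases}M_{ij}&\text{if exactly one of }i,j\text{ is in }I,\\0&\text{otherwise.}\end{cases}\tag{6}$$

**Proof.** We must choose $I$ so that the matrix on the right has rank at most $r$. The bound $2^{h-1}$ always holds by Lemma 11. If $|Y|\le3$, take a single port as $I$, which gives rank at most 1.

Otherwise divide $Y$ into four consecutive parts $Y_1,\dots,Y_4$ of nearly equal size. Within the cluster, every undirected path from the vertices of $Y_1$ to those of $Y_3$ meets every such path from $Y_2$ to $Y_4$. If there are $a$ vertex-disjoint paths of the first kind and $a'$ of the second, then $aa'\le n+1$. By Menger's theorem and symmetry, we may assume that a set $S$ of at most $\sqrt{n+1}$ vertices meets all paths of the first kind.

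Call two ports of $Y$ *linked* if their vertices lie in one component of the cluster minus $S$. No port of $Y_3$ is linked to $Y_1$. In the linear order $Y_4,Y_1,Y_2$, take the shortest segment that contains $Y_1$ and all ports linked to $Y_1$. Let $I$ be the interval it spans.

Suppose that $p\in Y\cap I$ is linked to $q\in Y\setminus I$. Then $p$ is neither in $Y_1$ nor linked to it. So $p$ lies strictly between an end of the segment and a port of $Y_1$ linked to that end. The path joining those two ports must meet the path joining $p$ and $q$. This links $p$ to $Y_1$, a contradiction.

Thus every path in the cluster between $Y\cap I$ and $Y\setminus I$ meets $S$. Splitting each directed path at its first vertex in $S$ shows that each of the two off-diagonal blocks in (6) has rank at most $|S|$. □

For a nonempty proper interval $I$ of a cluster $C$, let $[I]$ consist of $I$ and all ports of the clusters reached from $C$ in $\mathcal T^*$ through a port of $I$. We bound its boundary by a fundamental cycle, as in Lipton and Tarjan [11].

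**Lemma 13.** *The set $[I]$ separates at most $2h$ pairs of mates.*

**Proof.** Regard each port as a point of its face close to the corresponding edge of $H$. Draw a chord across the face of $C$ between the two corners where $I$ begins and ends. Close it with the path in $\mathcal T$ between these corners, which has at most $2h$ edges.

The resulting simple closed curve separates $I$ from the other ports of $C$. Every other face lies on one side of the curve. Two mates lie on the same side unless their edge of $H$ belongs to the curve. Following the edges of $\mathcal T^*$, we see that $[I]$ is exactly the set of ports on one side. The bound follows. □

We now split the ports recursively into *pieces*, in the spirit of Frederickson's hierarchical decompositions [7]. A *whole piece* consists of all ports of the clusters in a subtree $U$ of $\mathcal T^*$. We start with $U=\mathcal T^*$.

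Given a whole piece, choose a *center* $C$ such that each component of $U-C$ has at most half the clusters of $U$. For a set $Y$ of ports of $C$, let $X(Y)$ consist of $Y$ and the ports of the components of $U-C$ attached through $Y$. The whole piece is $X(Y)$ with $Y$ the set of all ports of $C$. We apply two rules.

- If $|Y|\ge2$, take $I$ from Lemma 12 and split $X(Y)$ into $X(Y\cap I)=X(Y)\cap[I]$ and $X(Y\setminus I)$.
- If $Y=\{p\}$ and $X(Y)\ne\{p\}$, split off $\{p\}$. What remains is a whole piece, for which we choose a new center.

This gives a binary tree of depth $O(\log^2n)$ whose leaves are single ports. For a piece $X$ split by the first rule, let $\alpha_X,\beta_X$ be the vectors of Lemma 12, extended by zero to all other ports. For the second rule, set them to zero.

Let $\partial X$ consist of the ports of $X$ whose mates lie outside $X$, together with $X\cap\{\sigma,\tau\}$. By Lemma 13 each split separates at most $2h$ pairs of mates. Hence $|\partial X|=O(h\log^2n)$.

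Let $W_X(p,q)$ be the total weight of the paths from $p$ to $q$ in the port graph that stay in $X$. We store these values for $p,q\in\partial X$. For every proper ancestor $X'$ of $X$, we also store a $|\partial X|\times r$ matrix and an $r\times|\partial X|$ matrix:

$$F_{X,X'}(p,\cdot)=\sum_{i\in X}W_X(p,i)\,\alpha_{X'}(i),\qquad B_{X,X'}(\cdot,q)=\sum_{j\in X}\beta_{X'}(j)\,W_X(j,q).$$

**Lemma 14.** *The matrices stored at a piece can be computed from those of its children in time $O(h^2(h+r)\log^6n)$.*

**Proof.** Let $X$ have center $C$ and children $X_1,X_2$. We index matrices by $\partial X_1\cup\partial X_2$, which contains $\partial X$. Let $W$ be block diagonal with blocks $W_{X_1},W_{X_2}$, and let $V$ hold the weights of the outer arcs between the two children. Let $F_{X'}$ and $B_{X'}$ be the concatenations of the children's matrices for $X'$.

Since the port graph is acyclic, $WV$ and $VW$ are nilpotent. Put

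$$K=(\mathrm{Id}-WV)^{-1}=\sum_{m\ge0}(WV)^m,\qquad K'=(\mathrm{Id}-VW)^{-1}.$$

Then $KW$ sums the paths in $X$ that pass between the children only along outer arcs.

Every inner arc between the children belongs to $C$. A path cannot return to $C$, so it uses at most one such arc. It uses none if it ends at an entry port of $C$ or starts at an exit port of $C$. By (6), restricting to $\partial X$ gives

$$W_X=KW+(KF_X)(B_XK').$$

Now let $X'$ be a proper ancestor. The piece $X$ contains no port of an earlier center, so within $X$ the vectors $\alpha_{X'},\beta_{X'}$ vanish outside the ports of $C$. The same observation gives, again after restriction,

$$F_{X,X'}=KF_{X'},\qquad B_{X,X'}=B_{X'}K'.$$

There are $O(\log^2n)$ ancestors. In each matrix product at most one of the three dimensions is $r$, and the others are $O(h\log^2n)$. The two inverses also have order $O(h\log^2n)$. The time bound follows. □

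Changing $v_e$ affects only the pieces that contain both ports of $e$. These lie on one path from the root, and we recompute them from the bottom up. The root stores $Z$ as its entry for $(\sigma,\tau)$. A trial with instance $R$ is handled as follows.

1. For each $e\in R$, set $v_e$ to zero, read the new total weight $Z_e$, and restore $v_e$. The paths through $e$ have total weight $Z-Z_e$.
2. Predict using $p_e=(Z-Z_e)/Z$.
3. After the outcome arrives, update the weights of the edges in $R$.

This makes at most $3h$ weight changes. The preprocessing uses breadth-first search, maximum flows, path sums and Gaussian elimination, so it takes polynomial time. We have proved the following.

**Theorem 15.** *Let $G$ be a planar dag with $n$ edges and arbitrary positive initial weights. Suppose that all instances have size at most a given $h$. After polynomial preprocessing, WAA and EG can be simulated in worst-case time*

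$$O\Big(h^3\big(h+\min\{2^h,\sqrt n\}\big)\log^8n\Big)$$

*per trial. Apart from evaluating the factors* (1), *the only operations on real numbers are arithmetic operations and comparisons.*

The values $Z-Z_e$ are the projected weights of [13]. The same data structure therefore serves every projection-preserving prediction function and multiplicative update in the sense of that paper.

## 7. Concluding remarks

Theorems 7 and 15 determine the cost of exact prediction with arbitrary initial weights, up to a factor polynomial in $h$ and $\log n$. For instances of size $\lceil\log_2n\rceil$, the cost is $O(\log n)$ on series–parallel dags [13] and $n^{1/2+o(1)}$ on planar dags.

For uniform initial weights a gap remains between $\min\{2^{h/2},n^{1/3}\}$ and $\min\{2^h,\sqrt n\}$. We also do not know the correct power of $h$ when $h$ is polynomial in $n$ but well below $\sqrt n$. Finally, our lower bounds depend on exactness, either of the predictions or of the bound (5). They leave open how much time can be saved by allowing a small additional loss.

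## References

[1] A. Abboud, S. Dahlgaard, Popular conjectures as a barrier for dynamic planar graph algorithms, in: Proc. 57th IEEE Symp. on Foundations of Computer Science, 2016.

[2] H. Abelson, Lower bounds on information transfer in distributed computations, J. ACM 27 (1980).

[3] A.M. Ben-Amram, Z. Galil, Topological lower bounds on algebraic random access machines, SIAM J. Comput. 31 (2001).

[4] R. Curticapean, J. Wang, Planar perfect matching counting is as hard as determinants, arXiv:2606.03975, 2026.

[5] S. Fomin, A. Zelevinsky, Total positivity: tests and parametrizations, Math. Intelligencer 22 (2000).

[6] G.S. Frandsen, J.P. Hansen, P.B. Miltersen, Lower bounds for dynamic algebraic problems, Inform. Comput. 171 (2001).

[7] G.N. Frederickson, Data structures for on-line updating of minimum spanning trees, with applications, SIAM J. Comput. 14 (1985).

[8] Y. Freund, R.E. Schapire, Y. Singer, M.K. Warmuth, Using and combining predictors that specialize, in: Proc. 29th ACM Symp. on Theory of Computing, 1997, pp. 334–343.

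[9] D.P. Helmbold, R.E. Schapire, Predicting nearly as well as the best pruning of a decision tree, Mach. Learning 27 (1997) 51–68.

[10] P.S. Hossain, X. Wang, F.-Y. Yu, Designing automated market makers for combinatorial securities: a geometric viewpoint, arXiv:2411.08972, 2024.

[11] R.J. Lipton, R.E. Tarjan, A separator theorem for planar graphs, SIAM J. Appl. Math. 36 (1979).

[12] Y.M. Shtarkov, Universal sequential coding of single messages, Problems Inform. Transmission 23 (1987).

[13] E. Takimoto, M.K. Warmuth, Predicting nearly as well as the best pruning of a planar decision graph, Theoret. Comput. Sci. 288 (2002) 217–235.

[14] Z. Tuza, Inequalities for two set systems with prescribed intersections, Graphs Combin. 3 (1987).

[15] F. Willems, Y. Shtarkov, T. Tjalkens, The context tree weighting method: basic properties, IEEE Trans. Inform. Theory 41 (1995) 653–664.
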